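\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{Which recursive costs admit optimal controls without convexity? Mean-field forward-backward delay systems with controlled drift}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the existence of optimal controls, in the weak formulation, for mean-field forward-backward systems with delay and a compact nonconvex control domain. The diffusion coefficient is uncontrolled, and the control moves the drift within its range. Without mean-field interaction, existence is known for every Lipschitz generator. We determine the generators for which this survives the interaction. For $g(y,z,c)$ with bounded Lipschitz gradient in $(y,z)$, where $c$ is a function of the control, all such problems have an optimal control if and only if $g=g_0(y)+g_1(c)$ with $g_0$ concave. In particular, any dependence on $z$, even a linear one, destroys existence for suitable data. The existence theorem also allows dependence on the law of the recursive cost, provided it is increasing for second-order stochastic dominance. An application to a consumption problem is given.
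\end{abstract}

\textbf{Key words}: Stochastic control; Existence of optimal controls; Mean-field forward-backward equation with delay; Recursive utility; Relaxed control

\textbf{MSC-classification}: 93E20; 60H10; 49J55

\section{Introduction}

Consider the controlled system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
dX(t)&=b(t,X(t),X(t-l),P_{X(t)},v(t))dt+\sigma(t,X(t),X(t-l),P_{X(t)})dW(t),\\
X(t)&=x(t),\quad t\in[-l,0],\\
-dY(t)&=f(t,X(t),X(t-l),Y(t),Z(t),P_{(X(t),Y(t))},v(t))dt-Z(t)dW(t)-dN(t),\\
Y(T)&=\Phi(X(T),P_{X(T)}).
\end{aligned}\right.
\end{equation}
Here $T,l>0$ are arbitrary, $X$ takes values in $\mathbb R^n$, $W$ is a one-dimensional Brownian motion and $P_\xi$ is the law of $\xi$. The control $v$ takes values in a compact set $U\subset\mathbb R$, which may be finite. The filtered probability space is chosen together with the control, so the backward equation contains a martingale $N$ orthogonal to $W$. The cost to be minimized is $J(v)=E[Y(0)]$.

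Hao and Meng \cite{HM} study necessary conditions for scalar systems of this type, allowing the control in $\sigma$ as well. They start from a given optimal control. We ask whether there is one. Three lines of earlier work bear on this.

First, necessary conditions on nonconvex domains go back to Peng \cite{Peng}. They were extended to recursive costs by Hu \cite{Hu}, to mean-field systems by Buckdahn, Li and Ma \cite{BLM}, and to several kinds of delay systems in \cite{MSWZ,GMW,Li}. In all these results optimality is a hypothesis.

Second, compactness methods \cite{ENJ} produce optimal relaxed controls; see \cite{BMM,Lacker} for mean-field systems and \cite{BKMT} for forward-backward ones. They give an ordinary control under the Filippov--Roxin convexity condition, which usually fails when $U$ is finite.

Third, convexity is unnecessary when there is no mean field and the control moves the drift within the range of $\sigma$. This goes back to Davis \cite{Davis} and Bismut \cite{Bismut}. The proof by comparison of backward equations \cite{HL,EPQ} works for every Lipschitz generator $f$. Djehiche and Hamad\`ene \cite{DH} carry this method to mean-field problems with additive cost, obtaining nearly optimal controls and conditions for existence.

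This leads to our question: \emph{for which generators does existence without convexity survive a mean-field interaction?} We know of no earlier answer. The following example shows that it is not all of them. Let $U=\{-1,1\}$, $x(\cdot)=0$, $Y(T)=0$ and
\begin{equation}\label{ex}
\begin{aligned}
dX&=e^{-X^2}v\,dt+dW,\\
-dY&=\big(Z-(T-t)e^{t/2-X-X^2}v+E[X]\big)dt-Z\,dW-dN.
\end{aligned}
\end{equation}
Put $B=X-W$. Multiplying $Y$ by $e^{W(t)-t/2}$ and integrating by parts gives
$$
J(v)=-E\int_0^T(T-t)e^{-B(t)}dB(t)+\int_0^TE[B(t)]dt=\int_0^TE\big[e^{-B(t)}-1+B(t)\big]dt .
$$
This is positive for every control, and it tends to $0$ when $v$ switches faster and faster. So there is no optimal control, although the coefficients are smooth, the noise is additive and $f$ is linear in $z$.

A full answer meets two difficulties.

(i) To replace a relaxed control by an ordinary one, we must keep the law of the state path, because of the delay and the mean field. We do this with a lottery drawn at time $0$ (Lemma \ref{hide}). The lottery changes the information, and hence changes $Y$ and its law.

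(ii) A counterexample must defeat every lottery on every probability space, and it must be built around a prescribed nonlinear generator.

Our results are as follows. Assume that the coefficients are Lipschitz and that the control moves the drift boundedly within the range of $\sigma$ (conditions (A1) and (A2) below).

\emph{Existence} (Theorem \ref{exist}). Suppose that $f$ does not depend on $z$, separates $y$ from $v$ additively, is concave in $y$, and is increasing in the law of $Y$ for second-order stochastic dominance. Then an optimal control exists. In the notation of \cite{HM}, the last requirement follows from $f_{\mu_2}\ge0$, a weak form of their sign condition, together with $f_{\mu_2a_2}\le0$.

\emph{Characterization} (Theorem \ref{main}). Let $g(y,z,c)$ have a bounded Lipschitz gradient in $(y,z)$. All problems with generator $g(y,z,c(v))+k(t,x,x',P_X,v)$ have an optimal control if and only if
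$$
g(y,z,c)=g_0(y)+g_1(c)\quad\text{with $g_0$ concave.}
$$

Two points about the scope should be noted.

a) The existence theorem is for the weak formulation and for uncontrolled $\sigma$. We claim neither that the optimal control is adapted to the Brownian filtration nor that the theorem extends to controlled $\sigma$.

b) The counterexamples hold for every $T$ and $l$, in both the weak and the strong formulation. They are scalar with $\sigma=1$, except possibly when $g_z$ vanishes on $\{z=0\}$ without vanishing identically. In that case we use a three-dimensional state.

Section 2 collects preliminaries. Section 3 formulates the problem and constructs the lottery. Existence is proved in Section 4 and the characterization in Section 5. Section 6 contains the application, and the Appendix gives the compactness argument.

\section{Preliminaries}

\subsection{An order on the Wasserstein space}

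Let $\mathcal P_2(\mathbb R^d)$ be the set of probability measures with finite second moment, with the Wasserstein distance $W_2$.

\begin{definition}
For $\mu',\mu\in\mathcal P_2(\mathbb R^n\times\mathbb R)$, write $\mu'\preceq\mu$ if $\int\phi\,d\mu'\le\int\phi\,d\mu$ for every Lipschitz function $\phi(x,y)$ that is nondecreasing and concave in $y$. A function $h$ is $\preceq$-increasing if $\mu'\preceq\mu$ implies $h(\mu')\le h(\mu)$.
\end{definition}

Comparable measures have the same first marginal. Hence every function of the first marginal is $\preceq$-increasing.

Suppose next that $h$ has a bounded Lipschitz Lions derivative $\partial_\mu h(\mu;a)$. By \cite[Section 5.4]{CD}, there is a function $\psi$ with $\nabla_a\psi=\partial_\mu h$ and
$$
h(\mu)-h(\mu')=\int_0^1\!\!\int\psi(s\mu+(1-s)\mu';a)\,(\mu-\mu')(da)\,ds .
$$
So $h$ is $\preceq$-increasing if the last component of $\partial_\mu h$ is nonnegative and is nonincreasing in the last coordinate of $a$. These are the conditions $f_{\mu_2}\ge0$ and $f_{\mu_2a_2}\le0$ of the introduction.

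\subsection{Backward equations in a general filtration}

A \emph{basis} is a probability space with a filtration $\mathbb F=(\mathcal F_t)_{t\le T}$ satisfying the usual conditions and an $\mathbb F$-Brownian motion $W$. On any basis, a backward equation with Lipschitz generator and square integrable data has a unique square integrable solution $(Y,Z,N)$, where $N$ is a martingale orthogonal to $W$ with $N(0)=0$ \cite[Section 5]{EPQ}. We write $\mathcal E$ for the stochastic exponential. The constant $C$ may change from line to line.

\begin{lemma}\label{bsde}
$\mathrm{i)}$ Let $(D,\zeta,N)$ be a square integrable solution of
$$-dD=(\beta D+\gamma\zeta+h)dt-\zeta dW-dN,\qquad D(T)=0,$$
with $\beta,\gamma$ bounded and $E\int_0^Th^2dt<\infty$. Put $\Gamma=\mathcal E(\int\beta dt+\int\gamma dW)$. Then
$$\Gamma(t)D(t)=E\Big[\int_t^T\Gamma h\,ds\,\Big|\,\mathcal F_t\Big].$$

$\mathrm{ii)}$ Let $F(s,y)$ be progressive and uniformly Lipschitz in $y$. With square integrable data, let
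$$Y(t)=E\Big[\xi+\int_t^TF(s,Y(s))ds\,\Big|\,\mathcal F_t\Big],\qquad \widehat Y(t)=E\Big[\xi+\int_t^T\chi(s)ds\,\Big|\,\mathcal F_t\Big].$$
If $\chi(s)\le F(s,\widehat Y(s))$ a.e., then $\widehat Y\le Y$.

$\mathrm{iii)}$ Let $D$ be bounded, $D(T)=0$ and $-dD=h\,dt-\zeta dW-dN$, where $N$ is a local martingale orthogonal to $W$. If $|h|\le L(|D|+|\zeta|)+h_0$, then
$$E\int_0^T(D^2+\zeta^2)dt\le C(L,T)\,E\int_0^Th_0^2\,dt.$$
\end{lemma}

\begin{proof}
For i), apply It\^o's formula to $\Gamma D$. For ii), linearize $F$ between $\widehat Y$ and $Y$ and apply i) to $Y-\widehat Y$. For iii), apply It\^o's formula to $e^{at}D(t)^2$ with $a$ large, up to localizing stopping times, and remove these using the boundedness of $D$.
\end{proof}

\section{Formulation}

The initial path $x(\cdot)$ is deterministic and continuous. We use the following assumptions.\medskip

\underline{(A1)} $U\subset\mathbb R$ is nonempty and compact. The functions $b,\sigma,f,\Phi$ are continuous, and they are Lipschitz in all arguments other than $(t,v)$, uniformly in $(t,v)$.\medskip

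\underline{(A2)} There is a bounded continuous real function $\theta$ such that
$$
b(t,x,x',\nu,v)-b(t,x,x',\nu,v')=\sigma(t,x,x',\nu)\big(\theta(t,x,x',\nu,v)-\theta(t,x,x',\nu,v')\big).
$$

\underline{(A3)} $f=f_0(t,x,x',y,\mu)+f_1(t,x,x',\mu,v)$, where $f_0$ is concave in $y$, and $f$ is $\preceq$-increasing in $\mu$.\medskip

For $n=1$, (A2) holds if $|\sigma|$ is bounded away from zero and $b(\cdot,v)-b(\cdot,v')$ is bounded.

An \emph{ordinary control} is a basis together with a $U$-valued progressive process $v$. Under (A1), Picard iteration gives a unique solution of (\ref{sys}). An \emph{optimal control} is an ordinary control that minimizes $J$ among all ordinary controls on all bases.

\subsection{Relaxed controls}

Let $f$ be independent of $z$. A \emph{relaxed control} is a basis together with a progressive process $\pi_t$ whose values are probability measures on $U$. Its trajectory $(X,Y)$ and its cost $J(\pi)$ are defined by (\ref{sys}), with $b$ and $f$ replaced by their averages $\bar b$ and $\bar f$ against $\pi_t$. Ordinary controls correspond to $\pi_t=\delta_{v(t)}$.

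\begin{proposition}\label{relax}
If (A1) holds and $f$ does not depend on $z$, then $J$ attains its minimum over relaxed controls.
\end{proposition}

The proof follows the compactification method of \cite{ENJ}; see also \cite{BKMT}. It is given in the Appendix.

\subsection{A lottery hidden in the noise}

We give the controller one uniform random number at time $0$. At each time he uses the rank of this number under its conditional law given the original filtration. Feeding back a posterior rank is the idea of posterior matching in information theory \cite{SF}. Step 2 below is a one-dimensional version, with random coefficients, of the differentiability of Lipschitz flows \cite{BH}.

\begin{lemma}\label{hide}
Assume (A1) and (A2). Let $\pi$ be a relaxed control on $(\Omega,\mathbb F,P,W)$ with forward state $X$. Then there are a basis $(\Omega\times[0,1],\mathbb G,P',W')$ with $\mathcal F_t\subset\mathcal G_t$, and an ordinary control $u$ on it, such that:

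$\mathrm{i)}$ $P'=P$ on $\mathcal F_T$;

$\mathrm{ii)}$ for every $t$, the conditional law of $u(t)$ given $\mathcal F_t$ under $P'$ is $\pi_t$;

$\mathrm{iii)}$ $X$ is the forward state of $u$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $q_t:[0,1]\to U$ be the quantile function of $\pi_t$, and let $\theta_t(v)=\theta(t,X(t),X(t-l),P_{X(t)},v)$. Define
$$
\vartheta_t(r)=\theta_t(q_t(r))-\int_U\theta_t\,d\pi_t\quad(r\in[0,1]),\qquad S_t(r)=\int_0^r\vartheta_t(s)ds,
$$
with $\vartheta_t=0$ outside $[0,1]$. Then $S_t$ is uniformly Lipschitz and $S_t(0)=S_t(1)=0$. For $r\in[0,1]$, let $R^r$ solve
$$
dR^r(t)=S_t(R^r(t))dW(t),\qquad R^r(0)=r .
$$
We have $R^0\equiv0$ and $R^1\equiv1$. For $r<r'$,
\begin{equation}\label{quot}
R^{r'}-R^r=(r'-r)\,\mathcal E\Big(\int\vartheta^{r,r'}dW\Big),
\end{equation}
where $\vartheta^{r,r'}_t$ is the difference quotient of $S_t$ between $R^r(t)$ and $R^{r'}(t)$, and so is bounded. By Kolmogorov's criterion there is a version that is continuous in $(t,r)$ and nondecreasing in $r$.

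We regard $R$ as a process on $\Omega\times[0,1]$ with the measure $P\otimes dr$, and let $\mathbb G$ be the usual augmentation of $\mathcal F_t\otimes\mathcal B([0,1])$. Put $\rho=\mathcal E(\int\vartheta(R)dW)$.

\textbf{Step 2.} We show that for each $t$, $P$-a.s.,
\begin{equation}\label{change}
\int_0^1\phi(R^r(t))\rho(t,r)\,dr=\int_0^1\phi(s)\,ds\quad\text{for all bounded Borel }\phi .
\end{equation}
Let $\rho_j(t,r)$ be the difference quotient of $R^{\,\cdot}(t)$ on the dyadic interval of length $2^{-j}$ containing $r$. By (\ref{quot}), $\rho_j=\mathcal E(\int\vartheta^jdW)$ with $\vartheta^j$ bounded uniformly in $j$. Hence
$$
E\int_0^1\big(\rho_j(t,r)^2+\rho_j(t,r)^{-1}\big)dr\le C .
$$
For fixed $(t,\omega)$, the sequence $\rho_j$ is a martingale on $([0,1],dr)$. Thus $\int_0^1\rho_j^2dr$ increases with $j$, and it is a.s.\ bounded. It follows that $r\mapsto R^r(t)$ is absolutely continuous, with derivative $\rho_\infty=\lim_j\rho_j$. Fatou's lemma gives $\rho_\infty>0$ a.e. The change of variables formula gives (\ref{change}) with $\rho_\infty$ in place of $\rho$.

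Take for $\phi$ the indicator of the null set on which $S_t'=\vartheta_t$ fails. Since $\rho_\infty>0$, the point $R^r(t)$ lies outside this set for a.e.\ $r$. Now $\vartheta^j_t$ is a difference quotient of $S_t$ over an interval that contains $R^r(t)$ and shrinks to it. Therefore $\vartheta^j\to\vartheta(R)$ boundedly, $dt\otimes P\otimes dr$-a.e. Consequently $\rho_j(t)\to\rho(t)$ in probability, so $\rho_\infty(t)=\rho(t)$. This proves (\ref{change}).

\textbf{Step 3.} Define
$$
dP'=\rho(T)\,dP\,dr,\qquad u(t)=q_t(R(t)),\qquad W'(t)=W(t)-\int_0^t\vartheta_s(R(s))ds .
$$
For bounded $\mathcal F_t\otimes\mathcal B(U)$-measurable $\psi$, the martingale property of $\rho$ and (\ref{change}) give
$$
E'[\psi(\cdot,u(t))]=E\int_0^1\psi(\cdot,q_t(s))ds=E\int_U\psi(\cdot,v)\pi_t(dv).
$$
This proves i) and ii). By Girsanov's theorem, $W'$ is a $(\mathbb G,P')$-Brownian motion. By (A2), $\sigma\vartheta(R)=b(\cdot,u)-\bar b$, and so
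$$dX=\bar b\,dt+\sigma dW=b(\cdot,u)dt+\sigma dW'.$$
The law of $X(t)$ is unchanged by i), and iii) follows.
\end{proof}

\section{Existence of an optimal control}

The lottery leaves the law of the state unchanged but spreads out the cost $Y$. Under (A3) this can only help. Step 1 below adapts the use of Jensen's inequality in the theory of preferences for information \cite{Skiadas}.

\begin{theorem}\label{exist}
Assume (A1)--(A3). For every relaxed control $\pi$ there is an ordinary control $u$ whose state path has the same law and for which $J(u)\le J(\pi)$. In particular, an optimal control exists.
\end{theorem}

\begin{proof}
Let $(X,Y)$ be the trajectory of $\pi$, put $\mu^0_t=P_{(X(t),Y(t))}$, and take $u$ from Lemma \ref{hide}. We omit the arguments $X(s),X(s-l)$ and write $\xi=\Phi(X(T),P_{X(T)})$. For $j\ge0$, define $Y^j$ and $\mu^{j+1}$ recursively by
\begin{equation}\label{iter}
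Y^j(t)=E'\Big[\xi+\int_t^Tf(s,Y^j(s),\mu^j_s,u(s))ds\,\Big|\,\mathcal G_t\Big],\qquad
\mu^{j+1}_t=P'_{(X(t),Y^j(t))}.
\end{equation}

\textbf{Step 1.} Put $\widehat Y(t)=E'[Y^0(t)\,|\,\mathcal F_t]$. By the tower property and Lemma \ref{hide} i),
$$
\widehat Y(t)=E\Big[\xi+\int_t^T\chi(s)ds\,\Big|\,\mathcal F_t\Big],\qquad
\chi(s)=E'\big[f(s,Y^0(s),\mu^0_s,u(s))\,\big|\,\mathcal F_s\big].
$$
Apply Jensen's inequality to $f_0$ and Lemma \ref{hide} ii) to $f_1$. This gives
$$
\chi(s)\le f_0(s,\widehat Y(s),\mu^0_s)+\int_Uf_1(s,\mu^0_s,v)\pi_s(dv)=\bar f(s,\widehat Y(s),\mu^0_s).
$$
By Lemma \ref{bsde} ii), $\widehat Y\le Y$. If $\phi(x,y)$ is Lipschitz, nondecreasing and concave in $y$, then
$$
E'\phi(X(t),Y^0(t))\le E\phi(X(t),\widehat Y(t))\le E\phi(X(t),Y(t)).
$$
Thus $\mu^1_t\preceq\mu^0_t$ for all $t$, and $E'Y^0(0)\le J(\pi)$.

\textbf{Step 2.} Suppose that $\mu^{j+1}_t\preceq\mu^j_t$ for all $t$. Since $f$ is $\preceq$-increasing, Lemma \ref{bsde} ii) gives $Y^{j+1}\le Y^j$. This in turn gives $\mu^{j+2}_t\preceq\mu^{j+1}_t$. By induction, the sequence $Y^j$ decreases.

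For $j\ge1$, the Lipschitz condition and Gronwall's lemma give
$$
E'|Y^{j+1}(t)-Y^j(t)|^2\le C\int_t^TE'|Y^j(s)-Y^{j-1}(s)|^2ds .
$$
So $Y^j(t)$ converges in $L^2$, uniformly in $t$. By (\ref{iter}), the limit is the backward state of $u$. Hence $J(u)\le E'Y^0(0)\le J(\pi)$.

Finally, take for $\pi$ the minimizer given by Proposition \ref{relax}. Ordinary controls are relaxed controls, so $u$ is optimal.
\end{proof}

\section{Characterization of the generators}

Let $V$ be a compact metric space. We consider functions $g$ with the following property.\medskip

\underline{(A4)} $g:\mathbb R^2\times V\to\mathbb R$ is continuous. The derivatives $g_y,g_z$ exist, are bounded, and are Lipschitz in $(y,z)$ uniformly on $V$.

\begin{definition}
A $g$-problem is a problem (\ref{sys}), in any dimension $n$, that satisfies (A1), (A2) and has generator
$$
f=g(y,z,c(v))+k(t,x,x',\nu,v).
$$
Here $c:U\to V$ is continuous and $\nu$ is the first marginal of $\mu$.
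\end{definition}

In all the counterexamples, $U=\{-1,1\}$, $x(\cdot)=0$, and the coefficients do not involve the delayed state. The minimizing sequence is always $v^j(t)=(-1)^{\lfloor jt\rfloor}$.

\subsection{Failure of concavity}

\begin{proposition}\label{nonconc}
Let $g_0:\mathbb R\to\mathbb R$ be Lipschitz and not concave. There are a constant $\Phi$ and a smooth function $k(t,\nu,v)$ such that the problem with $dX=v\,dt+dW$ has no optimal control for either of the generators
$$
f=g_0(y)+k,\qquad\qquad f=\int g_0(y')\,\mu(dx',dy')+k .
$$
\end{proposition}

\begin{proof}
There are $y_1<y_2$ such that $g_0$ lies strictly below its chord at some point of $(y_1,y_2)$. Subtract from $g_0$ the chord and the function $\delta(y-y_1)(y-y_2)$. For small $\delta>0$, the result attains its minimum over $[y_1,y_2]$ at an interior point $y_0$. Hence there are $\beta\in\mathbb R$ and $r>0$ with
$$
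\widehat g(d):=g_0(y_0+d)-g_0(y_0)-\beta d\ \ge\ \delta d^2\qquad(|d|\le r).
$$
Let $\varrho(s)=\sqrt{1+s^2}-1$ and $\bar\nu=\int x\,\nu(dx)$. Take $\Phi=y_0$ and
$$
k(t,\nu,v)=-g_0(y_0)+\varepsilon e^{-\beta t}\big((T-t)v-\bar\nu+\varrho(\bar\nu)\big).
$$
For any control, put $D=Y-y_0$ and $m(t)=EX(t)=\int_0^tEv(s)ds$. Picard iteration gives $|D|\le C\varepsilon$, with $C$ independent of the control. Fix $\varepsilon>0$ with $C\varepsilon\le r$. For both generators,
$$
-\frac{d}{dt}\big(e^{\beta t}ED(t)\big)=e^{\beta t}E\widehat g(D(t))+\varepsilon\big((T-t)m'(t)-m(t)+\varrho(m(t))\big).
$$
Since $\int_0^T((T-t)m'-m)dt=0$, we obtain
$$
J(v)-y_0=\int_0^T\big(e^{\beta t}E\widehat g(D(t))+\varepsilon\varrho(m(t))\big)dt\ge0 .
$$
Equality forces $D=0$ and $m=0$. The backward equation then says that $\int_0^te^{-\beta s}(T-s)v(s)ds$ is a martingale. It is continuous and of finite variation, so it vanishes. This contradicts $|v|=1$.

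For $v=v^j$ the process $D$ is deterministic. The primitive of $k+g_0(y_0)$ tends uniformly to $0$ as $j\to\infty$, so $D\to0$ by Gronwall's lemma. Thus the infimum is $y_0$, and it is not attained.
\end{proof}

\begin{remark}
Take $g_0(y)=2y+\sqrt{1+y^2}$ in the second generator. All coefficients are then smooth with bounded derivatives, and $f_{\mu_2}>0$ as required in \cite{HM}. So that sign condition alone does not give existence. For $f=\int g_0\,d\mu+k(t,x,x',\nu,v)$ with $g_0$ Lipschitz and nondecreasing, Theorem \ref{exist} and Proposition \ref{nonconc} show that existence for all data is equivalent to concavity of $g_0$.
\end{remark}

\subsection{Dependence on $z$ and controlled discounting}

The mechanism of (\ref{ex}) is general. The adjoint weight $\Gamma$ of the backward equation records a time integral $B$ of the control, and $B$ carries no noise. The recursive cost can therefore be made strictly convex in $B$, while the mean field removes the linear term.

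\begin{proposition}\label{zdep}
Let $g$ satisfy (A4) and one of the following conditions:

$\mathrm{(a)}$ $g_z(y_0,z_0,c_0)\ne0$ for some $(y_0,z_0,c_0)$;

$\mathrm{(b)}$ $g_z\equiv0$, and $g_y(y_0,0,c_+)\ne g_y(y_0,0,c_-)$ for some $y_0,c_+,c_-$.

\noindent Then some $g$-problem with $n=3$ has no optimal control. One can take $n=1$ and $\sigma=1$ in case $\mathrm{(b)}$, and also in case $\mathrm{(a)}$ if $z_0=0$ or if $g$ does not depend on $y$.
\end{proposition}

\begin{proof}
\textbf{Step 1. The data.} In case (a) put $c(\pm1)=c_0$. In case (b) put $c(\pm1)=c_\pm$ and $z_0=0$. Let $w(s)=y_0+z_0s$. There are a constant $\alpha$ and bounded Lipschitz functions $\beta,\gamma$ such that
$$
g_y(w(s),z_0,c(v))=\beta(s)-\alpha v,\qquad g_z(w(s),z_0,c(v))=\gamma(s).
$$
In case (a), $\alpha=0$ and $\gamma(0)\neq0$. In case (b), $\alpha\ne0$, $\gamma=0$ and $\beta$ is constant.

Let $\lambda$ be a compactly supported Lipschitz function equal to $1$ on $[-T\|\beta\|_\infty,T\|\beta\|_\infty]$. Choose $\chi\in C_c^\infty(\mathbb R)$ with $\chi(s)=e^{-s}$ on the support of $\lambda$. The state equation is
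$$
\begin{aligned}
dX_1&=\lambda(X_2)v\,dt+dW,\\
dX_2&=\big(\beta-\tfrac12\gamma^2\big)(X_1)dt+\gamma(X_1)dX_1,\\
dX_3&=(\gamma(X_1)+\alpha)dX_1 .
\end{aligned}
$$
It satisfies (A2) with $\theta=\lambda(x_2)v$. Put $h(x)=(\gamma(x_1)+\alpha)\lambda(x_2)$ and $K=e^{T(\|\beta\|_\infty+|\alpha|)}$. Take $\Phi=w(x_1)$ and
$$
k=-g(w(x_1),z_0,c(v))-z_0\lambda(x_2)v-\varepsilon(T-t)\chi(x_2)h(x)v+\varepsilon K\Big|\int x_3'\,\nu(dx')\Big|,
$$
where $\varepsilon\in(0,1]$ will be fixed later. Then (A1) holds.

In the cases listed at the end of the statement, $\beta$ and $\gamma$ are constant. Then $X_2$ and $X_3$ are affine functions of $(t,X_1)$, and substituting them gives a scalar problem with $\sigma=1$.

\textbf{Step 2. A formula for the cost.} Fix any ordinary control. Constants below depend neither on it nor on $\varepsilon$. Define
$$
B(t)=\int_0^th(X(s))v(s)ds,\qquad m(t)=EX_3(t)=EB(t),
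$$
$$
\Gamma=\mathcal E\Big(\int(\beta(X_1)-\alpha v)dt+\int\gamma(X_1)dW\Big).
$$
In case (a) we have $\alpha=0$. In case (b) we have $X_2(t)=\beta t$ and $\lambda(X_2)=1$. In both cases it follows that
\begin{equation}\label{gam}
\Gamma=e^{X_2-B},\qquad |B|\le C,\qquad K^{-1}\le\frac{\Gamma}{\mathcal E(\int\gamma(X_1)dW)}\le K .
\end{equation}

The processes $D=Y-w(X_1)$ and $\zeta=Z-z_0$ satisfy $D(T)=0$ and
\begin{equation}\label{D}
\begin{aligned}
-dD=\big(&(\beta-\alpha v)D+\gamma\zeta+\mathcal R-\varepsilon(T-t)\chi(X_2)h(X)v+\varepsilon K|m|\big)dt\\
&-\zeta dW-dN .
\end{aligned}
\end{equation}
Here $\mathcal R$ is the first-order Taylor remainder of $g$ at $(w(X_1),z_0)$. By (A4),
$$
|\mathcal R|\le C\min\{D^2+\zeta^2,\ |D|+|\zeta|\}.
$$
The second bound lets us write $\mathcal R$ as a linear form in $(D,\zeta)$ with bounded coefficients. Lemma \ref{bsde} i) then shows that $D$ is bounded.

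By (\ref{gam}) and the choice of $\chi$, we have $\Gamma\chi(X_2)h(X)=e^{-B}h(X)$. Moreover,
$$-\int_0^T(T-t)e^{-B}dB=\int_0^T(e^{-B}-1)dt.$$
Applying Lemma \ref{bsde} i) to (\ref{D}), we obtain
\begin{equation}\label{cost}
J(v)-y_0=\varepsilon\int_0^T\big(E[e^{-B}-1]+K|m|\,E\Gamma\big)dt+E\int_0^T\Gamma\mathcal R\,dt .
\end{equation}

Put $I=E\int_0^TB^2dt$. Since $B$ is bounded, $e^{-B}-1\ge-B+c_1B^2$ for some $c_1>0$. Also $1\le KE\Gamma\le K^2$ by (\ref{gam}). Hence the first term in (\ref{cost}) lies between $c_1\varepsilon I$ and $C\varepsilon\sqrt I$.

\textbf{Step 3. The remainder.} We claim that
\begin{equation}\label{rem}
E\int_0^T\Gamma(D^2+\zeta^2)dt\le C\varepsilon^2I .
\end{equation}
Let $Q$ have density $\mathcal E(\int\gamma(X_1)dW)(T)$ with respect to $P$, and let $W^Q=W-\int\gamma(X_1)dt$. Under $Q$, the process $N$ is a local martingale orthogonal to the Brownian motion $W^Q$.

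Put $G=\varepsilon(T-t)\chi(X_2)B$. The coefficients of $X_2$ are bounded, so It\^o's formula gives
$$
dG=\varepsilon(T-t)\chi(X_2)h(X)v\,dt+G_1dt+G_2dW^Q,
$$
$$
|G|+|G_1|+|G_2|\le C\varepsilon|B|\,\mathbf 1_{\{X_2\in\operatorname{supp}\chi\}} .
$$
The process $D-G$ is bounded and vanishes at $T$. By (\ref{D}),
$$
-d(D-G)=\big((\beta-\alpha v)D+\mathcal R+G_1+\varepsilon K|m|\big)dt-(\zeta-G_2)dW^Q-dN .
$$
Lemma \ref{bsde} iii), applied under $Q$, yields
$$
E^Q\int_0^T(D^2+\zeta^2)dt\le C\varepsilon^2\int_0^T\Big(E^Q\big[B^2\mathbf 1_{\{X_2\in\operatorname{supp}\chi\}}\big]+m^2\Big)dt .
$$
By (\ref{gam}), the density of $Q$ on $\mathcal F_t$ is comparable to $\Gamma(t)$, and $\Gamma(t)\le C$ on $\{X_2(t)\in\operatorname{supp}\chi\}$. Since $m^2\le EB^2$, (\ref{rem}) follows.

\textbf{Step 4. Conclusion.} By (\ref{cost}) and (\ref{rem}), we can fix $\varepsilon$ so small that every ordinary control satisfies
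\begin{equation}\label{two}
\tfrac12c_1\varepsilon I\le J(v)-y_0\le C(\sqrt I+I).
\end{equation}
The process $h(X(t))$ is continuous and is nonzero at $t=0$. Since $|v|=1$, we have $I>0$, and so $J(v)>y_0$.

Now let $v=v^j$, and extend $X$ by its terminal value after $T$. Since $v^j(s+1/j)=-v^j(s)$,
$$
2B(t)=\int_0^t\big(h(X(s))-h(X(s+1/j))\big)v^j(s)ds+O(1/j).
$$
The function $h$ is Lipschitz and $X$ has bounded coefficients, so $I\le C/j$. By (\ref{two}), $J(v^j)\to y_0$. The infimum is therefore not attained.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{main}
Fix $T,l>0$ and let $g$ satisfy (A4). The following are equivalent.

$\mathrm{i)}$ Every $g$-problem has an optimal control.

$\mathrm{ii)}$ $g(y,z,c)=g_0(y)+g_1(c)$, where $g_0$ is concave.

\noindent If $\mathrm{ii)}$ fails, there is a counterexample with $U=\{-1,1\}$ and $n\le3$. It can be taken with $n=1$ and $\sigma=1$, except possibly when $g_z$ vanishes on $\{z=0\}$ but not identically.
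\end{theorem}

\begin{proof}
Under ii), every $g$-problem satisfies (A3), because $k$ depends only on the first marginal of $\mu$. So i) follows from Theorem \ref{exist}.

Suppose that ii) fails. If $g_z\not\equiv0$, apply Proposition \ref{zdep} (a), with $z_0=0$ whenever possible. If $g_z\equiv0$ and $g_y$ depends on $c$, apply Proposition \ref{zdep} (b). Otherwise $g=g_0(y)+g_1(c)$ with $g_0$ not concave. In that case take $c(\cdot)$ constant and apply Proposition \ref{nonconc}.
\end{proof}

\begin{remark}
The minimizing controls $v^j$ are deterministic, and the strict lower bounds hold on every basis. So the counterexamples have no optimal control on any fixed basis either. This includes the basis of \cite{HM}, where the Brownian filtration is enlarged by an independent initial $\sigma$-field. There $Y(0)$ may be random, but a control minimizing it almost surely would also minimize its mean.
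\end{remark}

\section{Application to Finance}

We consider a consumption version of the model in \cite[Section 6]{HM}, from the viewpoint of a planner. The investors have a fixed exposure to risk and choose a consumption rate from a finite menu $U$. The wealth of a representative investor follows
$$
dX(t)=\big(a_0(t)X(t)+a_1(t)X(t-l)+\ell(P_{X(t)})-v(t)\big)dt+\sigma(t)dW(t),
$$
where $a_0,a_1,\sigma$ are continuous, $\sigma>0$ and $\ell$ is Lipschitz. His recursive utility is $-Y$, where
$$
Y(t)=E\Big[-X(T)+\int_t^T\big(g_0(Y(s))+E[\varphi(Y(s))]+g_1(v(s))\big)ds\,\Big|\,\mathcal F_t\Big].
$$
The term with $\varphi$ describes his concern for the utilities of the others.

\begin{corollary}
Let $g_0$ and $\varphi$ be Lipschitz and concave, and let $\varphi$ be nondecreasing. For every menu $U$, every $g_1$, every continuous initial wealth path and all $T,l>0$, an optimal consumption plan exists in the weak formulation.
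\end{corollary}

\begin{proof}
(A1) is clear, (A2) holds with $\theta=-v/\sigma(t)$, and (A3) follows from the definition of $\preceq$. Apply Theorem \ref{exist}.
\end{proof}

Concavity of $g_0$ corresponds to a preference for early resolution of uncertainty \cite{KP,Skiadas}. Such an investor does not mind being assigned his plan by a lottery at time $0$.

Theorem \ref{main} identifies three features, each of which rules out a general existence theorem: a preference for late resolution at some utility level, a discount rate that depends on consumption, and any dependence on the volatility $Z$ of the utility. The theorem says that each of them causes failure for some data. It does not say that they do so in this particular market.

\section{Appendix: proof of Proposition \ref{relax}}

\textbf{Step 1. Tightness.} Take a minimizing sequence $(W^j,\pi^j,X^j,Y^j)$. The usual estimates give, uniformly in $j$,
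$$
E\sup_t\big(|X^j(t)|^4+|Y^j(t)|^4\big)\le C,\qquad E|X^j(t)-X^j(s)|^4\le C|t-s|^2\quad(s,t\in[0,T]).
$$
The martingales $Y^j+\int\bar f\,dt$ are bounded in $L^2$. Therefore
$$E\int_0^{T-h}|Y^j(t+h)-Y^j(t)|^2dt\le Ch.$$
So $Y^j$ is bounded in $L^2(\Omega;H^{1/4}(0,T))$, and it is tight in $L^2(0,T)$ by compactness of the embedding. The measures $\pi^j_t(dv)dt$ lie in the compact set of measures on $[0,T]\times U$ whose first marginal is Lebesgue measure.

By Skorokhod's theorem we may assume, along a subsequence, that the quadruples converge a.s.\ to some $(W,\pi,X,Y)$. The moment bounds give
$$
E\Big[\sup_t|X^j-X|^2+\int_0^T|Y^j-Y|^2dt\Big]\to0 .
$$
Hence $\int_0^TW_2^2(P_{(X^j(t),Y^j(t))},P_{(X(t),Y(t))})dt\to0$.

\textbf{Step 2. The integrals.} Let $A^j_b(t)$ and $A^j_f(t)$ be the integrals of $\bar b$ and $\bar f$ over $[0,t]$ along the $j$-th quadruple. Define $A_b$ and $A_f$ in the same way along the limit.

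By the Lipschitz condition, replacing the states and laws in $A^j_b,A^j_f$ by their limits causes an error that tends to $0$ in $L^2$. The resulting integrands are continuous in $v$ and bounded by an integrable function of time. For measures with a common first marginal, weak convergence implies convergence of the integrals of such functions \cite{JM}. Thus $A^j_b(t)\to A_b(t)$ and $A^j_f(t)\to A_f(t)$ in $L^2$.

\textbf{Step 3. The forward equation.} Let $\mathbb F$ be the usual augmentation of the filtration generated by the restrictions of $(W,\pi,X,Y)$ to $[0,t]$. Lebesgue differentiation from the left gives predictable versions of $Y$ and $\pi$.

Put $M=X-x(0)-A_b$. For each $j$, the analogues of
$$
W,\qquad M,\qquad W^2-t,\qquad MW-\int\sigma\,dt,\qquad |M|^2-\int|\sigma|^2dt
$$
are martingales. Test their increments over $[s,s']$ against a bounded continuous function $\phi$ of the restrictions to $[0,s]$, and pass to the limit using the fourth moment bounds. It follows that these five continuous processes are $\mathbb F$-martingales. Hence $W$ is an $\mathbb F$-Brownian motion, and $M-\int\sigma dW$ has zero quadratic variation. So $X$ solves the relaxed forward equation.

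\textbf{Step 4. The backward equation.} Put $\xi=\Phi(X(T),P_{X(T)})$. With $\phi$ as above, the backward equations give in the limit
$$
E\Big[\phi\int_s^{s'}\big(\xi+A_f(T)-A_f(t)-Y(t)\big)dt\Big]=0 .
$$
Let $\widetilde Y(t)=E[\xi+A_f(T)-A_f(t)\,|\,\mathcal F_t]$. The last identity says that the continuous adapted process $\int_0^t(\widetilde Y-Y)ds$ is a martingale. It has finite variation, so it vanishes, and $Y=\widetilde Y$ a.e. Therefore $\widetilde Y$ is the backward state of $\pi$, and
$$
J(\pi)=E[\xi+A_f(T)]=\lim_jJ(\pi^j).\qquad\Box
$$

\end{document}
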